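# On the Running Time of the Cyclic Perceptron on the Worst Dichotomy of Random Patterns

Claude

*Autonomous unpublished manuscript*

We study how many passes the cyclic perceptron algorithm, with zero threshold, needs on the worst dichotomy of $n$ random patterns in $R^d$. The entries are i.i.d. with mean $0$ and variance $1$, and are either bounded or Gaussian. For $d\ge n$ we show that, with high probability, some linearly separable dichotomy requires $n/(\log n)^{O(1)}$ passes. For $d\ge\alpha n$ with $\alpha>1$ this is optimal up to the logarithmic factor. In dimension $\alpha n$, if each test of a pattern is charged one inner product, the worst dichotomy therefore costs $n^{3-o(1)}$ arithmetic operations. Thus the $O(n^2)$ bound of Siu, Dembo, and Kailath, which accounts only for changes of the weights, does not extend to the full running time.

## 1. Introduction

The perceptron algorithm separates any linearly separable set of patterns after finitely many corrections of its weights. On specially designed patterns the number of corrections is exponential [8]. Siu, Dembo, and Kailath [11] showed that random patterns behave much better. With high probability, $n$ random patterns in dimension $\alpha n$, $\alpha>1$, have a margin bounded below by a constant for all $2^n$ dichotomies at once, so that $O(n)$ corrections always suffice. Charging $O(n)$ operations to each, they obtained a total of $O(n^2)$ [11, Theorem 3]. They compared this with the $O(n^3)$ operations used in solving linear equations.

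However, the algorithm must find a misclassified pattern before correcting it, and each pattern it tests costs an inner product. When tests are counted, the argument of [11] gives only $O(n^3)$. This bound allows a whole pass through the data for every correction, which looks far too pessimistic for random patterns. We address the following questions:

- Can random patterns be labeled so that the algorithm spends nearly $n$ passes finding one misclassified pattern at a time?
- What is the best exponent in a bound on the running time that holds for all dichotomies?
- Does the quadratic bound hold at least for a dichotomy fixed in advance?

For bounded or Gaussian entries, the first answer is yes and the second is $3$. This covers the three distributions named in [11] (binary, uniform, and Gaussian) and both dimensions considered there, $\alpha n$ and $n\log n$. The patterns and their order are left untouched, and only the labels are chosen. For Gaussian entries we also answer the third question negatively.

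An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The letters $c,C$ denote positive constants, which may depend on the law of the entries and on $\alpha$. We always take $n$ large.

## 2. The Cyclic Perceptron

Let $x_1,\dots,x_n\in R^d$ be the patterns, let $\sigma\in\{\pm1\}^n$ be a *dichotomy*, and put $y_i=\sigma_ix_i$. As in the proofs of [11], separating hyperplanes pass through the origin. Pattern $i$ is *misclassified* by $w$ if $\langle w,y_i\rangle\le0$. The algorithm is as follows.

1. Set $w=0$ and $i=1$.
2. (*Test*) Compute $\langle w,y_i\rangle$.
3. (*Correction*) If it is $\le0$, replace $w$ by $w+y_i/\sqrt d$.
4. Advance $i$ cyclically and return to step 2.

The algorithm stops after $n$ consecutive tests without a correction. The normalization $1/\sqrt d$ affects no decision.

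A *pass* is one sweep through $1,\dots,n$. Let $P(\sigma)$ be the number of passes that contain a correction. The number of tests lies between $nP(\sigma)$ and $n(P(\sigma)+1)$, so the algorithm performs $\Theta(ndP(\sigma))$ operations.

We assume throughout:

**Condition (H).** The entries of the patterns are independent samples from a fixed law with mean $0$ and variance $1$, which is bounded or Gaussian.

Such a pattern $x$ is subgaussian. We use without further comment that, for fixed $v$, the event $|\langle x,v\rangle|>\frac12\|v\|\ln n$ has negligible probability.

## 3. Slow Dichotomies for the Perceptron

We first recall the upper bound, which is the classical argument [10] combined with a singular value estimate as in [11].

**Theorem 1** (cf. [11]). *Assume* (H) *and $d\ge\alpha n$, with $\alpha>1$ fixed. With high probability, the algorithm makes at most $Cn$ corrections on every dichotomy. In particular, $\max_\sigma P(\sigma)\le Cn$.*

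*Proof.* With high probability all singular values of the matrix $[x_1\cdots x_n]/\sqrt d$ lie in $[c,C]$. This follows from [14, Theorem 4.6.1], together with [1] applied to the first $\lceil\alpha n\rceil$ coordinates when $d/n$ is bounded. Suppose that $K$ corrections have been made, $k_i$ of them on pattern $i$. Each raises $\|w\|^2$ by at most $C$, so $CK\ge\|w\|^2\ge c\sum k_i^2\ge cK^2/n$. ∎

Our main result is that the bound on passes is nearly attained.

**Theorem 2.** *Assume* (H) *and $d\ge n$. With high probability there is a linearly separable dichotomy $\sigma$, depending on the patterns, such that*

$$P(\sigma)\ge n/(\ln n)^{251}.$$

*Consequently, if $d=\lceil\alpha n\rceil$ with $\alpha>1$ fixed, or if $d=\lceil n\log n\rceil$, then with high probability the algorithm performs $n^{3+o(1)}$ operations on the worst dichotomy.*

We make no attempt to optimize the power of the logarithm. Put $L=\ln n$ and

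$$m=\lfloor n/L^{80}\rfloor,\quad b=\lfloor m/L^3\rfloor,\quad T=\lfloor n/L^{250}\rfloor,\quad N=\lceil L^6T\rceil,\quad M=m+b+N.$$

We call the first $m+b$ patterns the *head* and the next $N$ the *pool*.

The proof has three stages. By varying the labels of the head, we produce exponentially many well separated weight vectors. From the pool we then select a chain of $T$ patterns such that correcting each one makes the next misclassified. Finally we label the other patterns so that they never interfere. Every requirement eliminates some of the weight vectors, and we show that at least one survives.

For a set $I$ of at most $M$ patterns, let $X$ be the matrix with columns $x_i/\sqrt d$, $i\in I$. Let $X_J$ consist of its rows in $J$. Call $I$ *regular* if

$$\|X^{\mathrm T}X-\mathrm{Id}\|\le L^{-9},\qquad \|X_J\|\le L^{-9}\quad\text{whenever } |J|\le d/L^{19}.$$

Subsets of a regular set are regular. The first $M$ patterns form a regular set with high probability. Indeed, the first norm is $O(\sqrt{M/d})$ by [14, Theorem 4.6.1]. By [14, Theorem 4.4.5] and a union bound over $J$, the second is $O(\sqrt{L^{-19}\ln L})$.

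We pass to Gaussian variables by means of the following coupling.

**Proposition 1** (Zaitsev [16]; see also [3]). *Let $S$ be a sum of independent centered random vectors in $R^k$, each of norm at most $B$. For every $\varepsilon>0$, $S$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that*

$$\Pr\{\|S-Z\|>\varepsilon\}\le Ck^3\exp(-c\varepsilon/(k^3B)),$$

*where $c,C$ are absolute constants.*

**Lemma 1.** *Fix a regular set $I$ and vectors $a_1,\dots,a_k\in R^I$, with $k\le L^6$ and $\|a_j\|\le\sqrt M$. Let $x$ be a new random pattern.*

(a) *There are a set $J$ of at most $d/L^{19}$ coordinates and a random vector $\tilde x$ with the following properties. On $J$, $\tilde x$ equals $x$. Off $J$, it is standard Gaussian and independent of its part on $J$. Except with negligible probability, $|\langle x-\tilde x,Xa_j\rangle|\le0.01$ for all $j$. For Gaussian entries, $J=\varnothing$.*

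(b) *Let $U=(\langle x,Xa_j\rangle)_j$ and $V=(\langle\zeta,a_j\rangle)_j$, where $\zeta$ is standard Gaussian in $R^I$. For a Borel set $E\subset R^k$, let $E^+$ be its closed $0.01$-neighborhood in the maximum norm. Then, up to negligible additive terms,*

$$\Pr\{U\in E\}\le2\Pr\{V\in E^+\},\qquad \Pr\{V\in E\}\le2\Pr\{U\in E^+\}.$$

*Proof.* (a) For Gaussian entries take $\tilde x=x$. Otherwise let $J$ be the set of coordinates at which some $Xa_j$ exceeds $L^{-24}$ in absolute value. Then $|J|\le2ML^{54}\le d/L^{19}$. Each coordinate outside $J$ contributes to $U$ a vector of norm at most $CL^{-21}$. Proposition 1 gives the coupling, with failure probability at most $CL^{18}e^{-cL^3}$.

(b) Let the columns of $Q$ be an orthonormal basis of the span of the $a_j$. Given the coordinates in $J$, the vector $Q^{\mathrm T}X^{\mathrm T}\tilde x$ is Gaussian with covariance $\mathrm{Id}+O(L^{-9})$. Except with negligible probability, its mean has norm at most $L^{-8}\sqrt k$. On the ball of radius $L\sqrt k$, the ratio of its density to the standard Gaussian density is then $\exp(O(kL^{-7}))=1+o(1)$. Both laws have negligible mass outside this ball. Now apply (a). ∎

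We turn to the first stage. For $a\in R^{m+b}$ write $w(a)=\sum_{i\le m+b}a_ix_i/\sqrt d$.

**Lemma 2.** *With high probability, the head determines a set $\mathcal A\subset\{0,\pm1\}^{m+b}$ with $|\mathcal A|\ge e^{b/17}$ such that:*

(i) *All members have the same first $m$ entries, each equal to $\pm1$. Distinct members satisfy $\|a-a'\|^2\ge b/8$.*

(ii) *For each $a\in\mathcal A$ there is a labeling of the head for which the weight vector after $m+b$ tests is $w(a)$, and $\langle w(a),y_i\rangle\ge\sqrt m/40$ for all $i\le m+b$.*

*Proof.* Put $H=\sqrt m/20$ and $\operatorname{sgn}0=1$. Given bits $s=(s_i)_{m<i\le m+b}$, we choose labels during the first pass. Let $w_i$ be the weight vector after $i$ tests, and let $t_i=\langle x_i,w_{i-1}\rangle$. If $i>m$, $s_i=0$, and $|t_i|>H$, set $\sigma_i=\operatorname{sgn}t_i$, so that no correction occurs. Otherwise set $\sigma_i=-\operatorname{sgn}t_i$, which forces a correction. Thus

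$$w_i=w_{i-1}+F_i(t_i)\,x_i/\sqrt d,$$

where $F_i$ takes values in $\{0,\pm1\}$ and has at most three jumps. Note that $w_m$ does not depend on $s$.

Call $s$ *good* if

$$|\langle x_i,w_{i-1}-w_m\rangle|\le H\quad(m<i\le m+b),\qquad \langle w_{m+b},y_i\rangle\ge H/2\quad(i\le m+b).$$

We show that each $s$ is good with probability $1-o(1)$, uniformly in $s$. The first condition holds because $x_i$ is independent of $w_{i-1}-w_m$. On a regular head that vector has norm at most $2\sqrt b$, and $L\sqrt b=o(H)$.

Suppose pattern $i$ is not corrected. The run then agrees with the run that omits pattern $i$, and the latter is independent of $x_i$. Hence, apart from irregularity and a negligible event, $|\langle x_i,w_{m+b}-w_{i-1}\rangle|\le L\sqrt b\le H/2$. This gives the second condition for $i$.

Suppose pattern $i$ is corrected. Put $e=x_i/\sqrt d$ and $Z_j=\langle x_i,w_j\rangle$ for $j\ge i$. With the same exceptions, $\sigma_iZ_i=\|x_i\|^2/\sqrt d-|t_i|=(1+o(1))\sqrt d$. We claim that, whenever $x_1,\dots,x_j$ form a regular set,

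$$\bigl|E[Z_{j+1}-Z_j\mid x_1,\dots,x_j]\bigr|\le C\,\frac{L+|Z_j|/\sqrt d}{\sqrt j}.\tag{1}$$

The increment is $F(\langle x,w_j\rangle)\langle x,e\rangle$, where $F=F_{j+1}$ and $x=x_{j+1}$. Apply Lemma 1(a) to the two vectors $w_j$ and $\sqrt M e$. Write $w_j=w'+w''$, with $w'$ supported on $J$ and $w''$ off $J$. At least $j/2$ corrections have occurred, so $cj\le\|w''\|^2\le\|w_j\|^2\le2j$. Therefore $\langle\tilde x,w_j\rangle$ is within $0.01$ of a jump of $F$ with probability at most $C/\sqrt j$. Replacing $x$ by $\tilde x$ thus changes the expected increment by at most $CL/\sqrt j$.

Let $\psi(t)=EF(t+\|w''\|g)$, with $g$ standard normal. Then $|\psi'|\le C/\sqrt j$ and $|\psi''|\le C/j$. Put $\beta=E\psi'(\langle x,w'\rangle)$. For a coordinate $l\notin J$, Gaussian integration by parts gives

$$E[\tilde x(l)F(\langle\tilde x,w_j\rangle)]=\beta\,w_j(l).$$

For $l\in J$, Taylor's formula for $\psi$ gives the same identity with an error $O(w_j(l)^2/j)$. If $J\neq\varnothing$, the entries are bounded, so $\|e\|_\infty\le C/\sqrt d$. Multiplying by $e(l)$ and summing yields $\beta Z_j/\sqrt d+O(1/\sqrt d)$. This proves (1).

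Stop the sequence $Z_j$ if regularity fails or $|Z_j|>2\sqrt d$. By (1), its total drift is $O(L\sqrt M)$. Its martingale part has subgaussian increments with a bounded constant, so it stays $O(L\sqrt M)$ except with negligible probability. Since $L\sqrt M=o(\sqrt d)$, we obtain $\sigma_iZ_{m+b}\ge\sqrt d/2\ge H/2$.

By Markov's inequality, with high probability at least half of all $s$ are good. Call an index $i\in(m,m+b]$ *free* if $|\langle x_i,w_m\rangle|>2H$. Given $x_1,\dots,x_m$ forming a regular set, these events are independent, and each has probability at least $3/4$ by Lemma 1(b). So with high probability at least $b/2$ indices are free. For good $s$, a free pattern $i$ is corrected exactly when $s_i=1$.

By Hoeffding's inequality, at most a fraction $e^{-b/16}$ of all strings differ from a given one in fewer than $b/8$ free positions. We may therefore choose greedily at least $\frac12e^{b/16}$ good strings that differ pairwise in at least $b/8$ free positions. Their coefficient vectors $(F_i(t_i))_i$ form $\mathcal A$. ∎

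From now on we condition on a regular head for which Lemma 2 holds. We construct pool indices $c_1,\dots,c_T$ and sets $\mathcal A=\mathcal A_0\supset\mathcal A_1\supset\cdots\supset\mathcal A_T$. Write

$$u_0=0,\qquad u_j=(x_{c_1}+\cdots+x_{c_j})/\sqrt d.$$

At step $k$, let $I$ consist of the head and $c_1,\dots,c_{k-1}$. Put $\tau(i)=0$ on the head and $\tau(c_j)=j$, and call $g_i=k-\tau(i)$ the *age* of $i$. With $\theta(g)=2L^3/\sqrt g$ and $\lambda=1/(L^3\sqrt T)$, define

$$p_i^\pm=\exp\Bigl\{\lambda\Bigl(\pm\langle x_i,u_{k-1}-u_{\tau(i)}\rangle-\sum_{1\le g<g_i}\theta(g)\Bigr)\Bigr\},\qquad p=p^+-p^-.$$

For $x\in R^d$ put

$$\xi=X^{\mathrm T}x\in R^I,\qquad S_j=\langle x,u_{k-1-j}-u_{k-1}\rangle\quad(0\le j<k).$$

Thus $-S_j$ is the sum of $\xi_i$ over the chain patterns of age at most $j$. Say that $x$ *hits* $a$ if $\langle x,w(a)+u_{k-1}\rangle\in[-1,0]$. Call $x$ *acceptable at step $k$* if:

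- (A1) $|\xi_i|\le L$ for all $i\in I$, and $|S_j-S_{j'}|\le L\sqrt{|j-j'|}$ for all $j,j'$;
- (A2) $S_j\ge2$ for $1\le j<k$;
- (A3) $\langle\xi,p\rangle\le\sum_i|p_i|\theta(g_i)$;
- (A4) $x$ hits at least a fraction $1/n$ of $\mathcal A_{k-1}$.

Conditions (A2) and (A4) make $x$ become misclassified at the right moment. Condition (A3) will prevent the chain from undoing earlier work.

**Lemma 3.** *If $I$ is regular, $k\le T$, and $|\mathcal A_{k-1}|\ge n^2$, then a new random pattern is acceptable at step $k$ with probability at least $1/(L^2\sqrt T)$.*

*Proof.* Partition the ages $1,\dots,k-1$ into blocks, working downward. If $j$ is the largest remaining age, the next block consists of the largest $\lceil j/L^4\rceil$ remaining ages, and $j$ is called its *top*. There are at most $L^5+1$ blocks.

Let $G$ be the event that (A3) holds and $S_j\ge2+\sqrt j/L$ at every top $j$. Condition (A1) fails with negligible probability, and together with $G$ it implies (A2). It remains to estimate the probability that $G$ and (A4) both hold.

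We apply Lemma 1(b) to the following linear forms in $\xi$: the $S_j$ at the tops, the form $\sqrt M\langle\xi,p\rangle/\|p\|$ (omitted if $p=0$), and one or two forms defining hits. This reduces the calculation to the *Gaussian model*, in which $\xi$ is replaced by $\zeta$ and $(S_j)$ is a standard Gaussian random walk.

In that model, for $z=1$ and $z=3$,

$$c/\sqrt k\le\Pr\{S_j\ge z+\sqrt j/L\text{ at every top }j\}\le C/\sqrt k.\tag{2}$$

For $k=1$ this is trivial. Otherwise we use Sparre Andersen's theorem [6, Chap. XII]: the walk stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}\asymp(j+1)^{-1/2}$. The upper bound follows, since the event in (2) and (A1) together force $S_1,\dots,S_{k-1}>0$.

For the lower bound, let $B$ be the event that $S_1\ge3$ and $S_j\ge S_1$ for all $j\geq 1$. Then $\Pr(B)\ge c/\sqrt k$. Translate the increments by $v_j=(\sqrt j-\sqrt{j-1})/L$, and note that $\|v\|^2\le2/L$. The Gaussian change of measure and Hölder's inequality give

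$$\Pr(B)\le e^{(L-1)\|v\|^2/2}\Pr(B+v)^{1-1/L}.$$

As $\Pr(B)\ge1/n$, we get $\Pr(B+v)\ge c\Pr(B)$. This proves (2).

Now fix $a\in\mathcal A_{k-1}$ and condition on the block sums. Suppose the event in (2) holds with $z=3$. Discarding a negligible event, we may also assume that $|S_{k-1}|\le L\sqrt T$ and that every block of length $\ell$ has sum at most $L\sqrt\ell$ in absolute value. The variable $\langle\zeta,a\rangle$ is independent of the block sums and has variance between $m$ and $2m$. Hence

$$\langle\zeta,a\rangle-S_{k-1}\in[-0.9,-0.1]$$

with conditional probability at least $c/\sqrt m$.

Condition also on such a value of $\langle\zeta,a\rangle$. For a chain index $i$, the conditional mean of $\zeta_i$ is its block average, whose absolute value is at most $L^3/\sqrt{g_i}$. For a head index it is $a_i\langle\zeta,a\rangle/\|a\|^2$, whose absolute value is at most $1/\sqrt m$. Both are at most $\theta(g_i)/2$. Since $\langle\zeta,p\rangle$ is conditionally Gaussian,

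$$\langle\zeta,p\rangle\le\tfrac12\sum_i|p_i|\theta(g_i)$$

with conditional probability at least $1/2$. The other half of the bound in (A3) exceeds $0.01\|p\|/\sqrt M$, so it absorbs the enlargement in Lemma 1(b). We conclude that, for the actual pattern,

$$\Pr\{G,\ x\text{ hits }a\}\ge c/\sqrt{km}.\tag{3}$$

Next take $a\ne a'$. The variable $\langle\zeta,a-a'\rangle$ has variance at least $b/8$ and does not involve the first $m$ coordinates. Those coordinates contribute variance $m$ to $\langle\zeta,a\rangle$. By (2) and Lemma 1(b),

$$\Pr\{G,\ x\text{ hits }a\text{ and }a'\}\le C/\sqrt{kmb},\qquad \Pr(G)\le C/\sqrt k.\tag{4}$$

Let $f$ be the fraction of $\mathcal A_{k-1}$ that $x$ hits. By (3) and (4),

$$E[f;\,G,\,f\ge1/n]\ge c/\sqrt{km},\qquad E[f^2;\,G]\le C/\sqrt{kmb}.$$

In the second estimate, the pairs with $a=a'$ contribute at most $n^{-2}$. The Cauchy–Schwarz inequality gives

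$$\Pr\{G,\ f\ge1/n\}\ge c\sqrt{b/(mk)}\ge cL^{-3/2}T^{-1/2},$$

which suffices. ∎

Acceptable patterns are too rare for us to use new candidates at every step. The next lemma shows that one pool can serve all steps.

**Lemma 4.** *There is a randomized procedure which, with high probability, produces distinct pool indices $c_1,\dots,c_T$ and a set $\mathcal A_T\subset\mathcal A$ such that:*

(i) *Each $x_{c_k}$ is acceptable at step $k$ and, at that step, hits every member of $\mathcal A_T$. Moreover $|\mathcal A_T|\ge e^{b/20}$, and the head and the chain together form a regular set.*

(ii) *$|\langle x_i,u_k-u_{\tau(i)}\rangle|\le2L^4\sqrt T$ for every head or chain index $i$ and every $k$ with $\tau(i)\le k\le T$.*

(iii) *$c_{k+1}<c_k$ for at least $T/5$ values of $k$.*

(iv) *Given the information revealed by the procedure, the other pool patterns are independent, each with density at most $n$ relative to its original law.*

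*Proof.* Let $r=1/(L^2\sqrt T)$. At each step, toss an independent coin of bias $r$ for every pool pattern not yet called. The pattern is *called* if its coin shows heads and it is acceptable. We reveal only which patterns are called. Choose $c_k$ uniformly among those called at step $k$, reveal $x_{c_k}$, and let $\mathcal A_k$ be the part of $\mathcal A_{k-1}$ that it hits. The procedure fails if no pattern is called at some step, if more than $N/2$ have been called in total, or if regularity is lost. The last event has probability $o(1)$. By (A4), $|\mathcal A_k|\ge n^{-T}|\mathcal A|\ge e^{b/20}$ throughout.

Let $R_k(x)$ be the number of steps among the first $k$ at which a vector $x$ is acceptable. By (A2), $\langle x,u_{j-1}\rangle$ drops by at least $2$ from one such step $j$ to the next. By (A1), the total drop is at most $L\sqrt T$. Hence $R_k(x)\le L\sqrt T$, and

$$1-1/L\le(1-r)^{R_k(x)}\le1\qquad\text{for all }x.\tag{5}$$

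The revealed history imposes a separate condition on each unrevealed pattern and its coins. These patterns therefore remain independent. A pattern still uncalled after step $k$ has density proportional to $(1-r)^{R_k(x)}$ relative to its original law. By (5) and Lemma 3, it is called at the next step with probability at least $1/(2L^4T)$. With at least $N/2$ uncalled patterns, the probability of no call is negligible.

Let $z_k$ be the integral of $(1-r)^{R_k(x)}$ against the original law. The conditional probability that an uncalled pattern is called at step $k$ is $1-z_k/z_{k-1}$. By (5), these probabilities sum over all steps to at most $-\ln(1-1/L)\le2/L$. Thus the expected total number of calls is at most $2N/L$. The procedure therefore succeeds with high probability, which proves (i).

A pattern called at step $k$ but not chosen has density proportional to $(1-r)^{R_{k-1}(x)}$ on the acceptable set. This density is at most $2L^2\sqrt T\le n$. Together with (5), this gives (iv).

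The procedure treats all pool indices symmetrically. Given success, $(c_1,\dots,c_T)$ is therefore uniform among sequences of distinct pool indices. The events $c_{2j}<c_{2j-1}$ are then independent with probability $1/2$ each, which gives (iii).

For (ii), let $\Phi_k=\sum_i(p_i^++p_i^-)$ be computed at step $k$. Adding $c_k$ multiplies $p_i^\pm$ by $e^y$, where $y=\lambda(\pm\xi_i-\theta(g_i))$ and $|y|\le3/\sqrt T$. Use $e^y\le1+y+y^2$. By (A3), the linear terms have a nonpositive sum, and the new index contributes $2$. Thus

$$\Phi_{k+1}\le(1+9/T)\Phi_k+2.$$

It follows that $\Phi_k\le2e^9M\le n$ for $k\le T+1$. Each quantity in (ii) is therefore at most $L/\lambda+4L^3\sqrt T\le2L^4\sqrt T$. ∎

For the last stage put $h=2L\sqrt T$, and say that $x$ *spoils* $a$ if $|\langle x,w(a)\rangle|\le h$.

**Lemma 5.** *Let $\mathcal B\subset\mathcal A$ with $|\mathcal B|\ge e^{b/30}$, and let $f$ be the fraction of $\mathcal B$ spoiled by a new random pattern. Then $Ef\le Ch/\sqrt m$, and $\Pr\{f>1/2\}$ is negligible.*

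*Proof.* The first claim follows from Lemma 1(b). For the second, put $q=\lceil L\rceil$ and $D=\sqrt{b/8}$. At most $n^q$ members of $\mathcal B$ lie within $D/4$ of a given subspace of dimension at most $q$. Indeed, their projections onto it are $D/2$-separated and have norm at most $\sqrt M$.

Draw $a_1,\dots,a_q$ independently and uniformly from $\mathcal B$. Except with probability at most $qn^q/|\mathcal B|$, each is at distance at least $D/4$ from the span of its predecessors. In that case each $\langle\zeta,a_j\rangle$ has conditional standard deviation at least $D/4$ given the earlier ones. Lemma 1(b) now bounds $Ef^q$ by $2(Ch/D)^q$ plus a negligible term. Since $Ch/D\le1/L$, the moment $Ef^q$ is negligible. So is $\Pr\{f>1/2\}\le2^qEf^q\le2nEf^q$. ∎

*Proof of Theorem 2.* Apply Lemmas 2 and 4. Then reveal, one at a time, the patterns that belong to neither the head nor the chain. Starting from $\mathcal A_T$, delete the vectors spoiled by each pattern, and stop if fewer than $e^{b/30}$ remain.

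By Lemmas 4(iv) and 5, with high probability no pattern deletes more than half of the current set. The pool patterns then reduce the logarithm of its size by at most $N=o(b)$. A pattern outside the pool has its original law. If it deletes a fraction $f\le1/2$, it reduces the logarithm by at most $2f$. The expected sum of these fractions is at most

$$Cnh/\sqrt m=O(n/L^{84})=o(b).$$

By Markov's inequality, with high probability we never stop, and some $a$ survives. Also, with high probability each of these patterns satisfies $\max_k|\langle x_i,u_k\rangle|<h$, because $\|u_k\|\le2\sqrt T$ and its conditional density is at most $n$.

Put $w=w(a)$. Label the head as in Lemma 2(ii), label the chain $+1$, and give every other pattern the label $\operatorname{sgn}\langle x_i,w\rangle$. Consider the weight vector $w+u_k$, where $0\le k\le T$.

- A head pattern satisfies $\langle w+u_k,y_i\rangle\ge\sqrt m/40-2L^4\sqrt T>0$.
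- A pattern outside the head and the chain is correctly classified, since $|\langle x_i,w\rangle|>h>|\langle x_i,u_k\rangle|$.
- For $j\le k$, Lemma 4 gives $\langle w+u_k,x_{c_j}\rangle\ge-1+\|x_{c_j}\|^2/\sqrt d-2L^4\sqrt T>0$.
- For $j=k+1$, we have $\langle w+u_k,x_{c_j}\rangle\in[-1,0]$, since $x_{c_j}$ hits $a$.
- For $j>k+1$, condition (A2) gives $\langle w+u_k,x_{c_j}\rangle\ge\langle w+u_{j-1},x_{c_j}\rangle+2\ge1$.

Thus for $k<T$ the only pattern misclassified by $w+u_k$ is $c_{k+1}$, and $w+u_T$ separates all the patterns. After its first $m+b$ tests the algorithm holds $w$. It must then correct $c_1,\dots,c_T$ in this order. Whenever $c_{k+1}<c_k$, the two corrections occur in different passes. Hence $P(\sigma)\ge T/5\ge n/L^{251}$. The statement about operations follows from this bound and Theorem 1. ∎

*Remark 1.* Adding random constraints one at a time, and showing that a large solution set survives each, is a method from the theory of the binary perceptron. See Talagrand [13], Xu [15], and Nakajima and Sun [9]. Those papers concern the existence and number of weight vectors, whereas here the constraints prescribe a trajectory. The weights $p_i^\pm$ adapt the exponential potential of Spencer [12].

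*Remark 2.* The lower bounds of Minsky and Papert [8], and of Goffin [7] for the relaxation method, use designed data. Baum [2] and Blum and Dunagan [4] prove polynomial upper bounds for other models of random or perturbed data. We know of no earlier published superquadratic lower bound in the setting of [11].

*Remark 3.* The slow dichotomies are not hard for every algorithm. In dimension $\alpha n$, $\alpha>1$, every dichotomy has normalized margin at least $c/\sqrt n$. The randomized algorithm of Clarkson, Hazan, and Woodruff [5] therefore separates it in $n^2(\log n)^{O(1)}$ operations. Our operation count concerns the sequential algorithm of Section 2. It does not apply to a batch simulation that first computes all inner products by fast matrix multiplication.

The labels in Theorem 2 depend on the patterns. We finally show that, for Gaussian patterns, fixing the labels in advance does not restore the quadratic bound.

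**Theorem 3.** *Let the entries be Gaussian and $d\ge\alpha n$, with $\alpha>1$ fixed. If $\sigma$ is independent of the patterns, then $P(\sigma)\to\infty$ in probability.*

*Proof.* The $y_i$ are independent standard Gaussian vectors. Call a pattern *unused* until its first correction. Reveal the outcomes of all tests and the vectors that are corrected. Given this information, an unused pattern is a Gaussian vector conditioned to lie in the cone defined by its earlier tests. As in Theorem 1, with high probability the singular values of the used patterns, divided by $\sqrt d$, stay in $[c,C]$. We stop if they do not.

Divide each pass into two halves. We claim that for every fixed $r$ there is $\delta_r>0$ with the following property. With high probability, the $r$th half-pass corrects at least $\delta_rn$ unused patterns and leaves at least $\delta_rn$ of its patterns unused. For $r=1,2$ this holds because, after the first test, the outcomes in the first pass are fair coin tosses.

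Let $r\ge2$, and consider an unused pattern $y$ tested against $w$ in half-pass $r+1$. Let $V$ be the span of the weight vectors at its earlier tests, so that $\dim V\le r$. Write $w=w'+w''$ with $w'\in V$ and $w''\perp V$. Then $\|w'\|\le Cr\sqrt n$. The patterns first corrected in half-pass $r$ occur in $w$ but in none of the vectors spanning $V$. Therefore $\|w''\|\ge c\sqrt{\delta_rn}$.

Conditioning on the cone leaves the length of the projection of $y$ onto $V$ chi-distributed. It also leaves $\langle y,w''\rangle$ an independent centered Gaussian. Hence each outcome of the test has conditional probability bounded below by a positive constant depending only on $r$, $\delta_r$, and $\alpha$. At least $\delta_{r-1}n$ unused patterns are tested in this half-pass, so Azuma's inequality proves the claim for $r+1$. ∎

## 4. Conclusion

For random patterns with bounded or Gaussian entries in dimension $d\ge\alpha n$, $\alpha>1$, we have shown that with high probability

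$$n/(\ln n)^{251}\le\max_\sigma P(\sigma)\le Cn.$$

The linear bound on corrections in [11] is therefore also the right bound on passes, up to a logarithmic factor. In dimension $\alpha n$, the cyclic perceptron has the same exponent on its worst dichotomy as Gaussian elimination.

Our power of the logarithm is large, and the result is purely asymptotic. We conjecture that the worst dichotomy needs $\Theta(n)$ passes. It also remains open whether Theorem 2 holds for all the distributions with bounded fourth moment admitted in [11].
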